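\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{{\rm I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calD}{\mathcal D}
\newcommand{\calN}{\mathcal N}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Bottleneck Ratios and Optimal Delay in\\ Random-Access Networks with Bounded Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heavy-traffic delay in random-access networks with a fixed but arbitrary interference graph. For fixed activation rates, Bouman, Borst and van Leeuwaarden bounded the mean queue length from below in terms of bottleneck ratios of sets of activity states. We determine how far that bound can be improved for the larger class of strategies with \emph{bounded feedback}. Their rates may be tuned to the load $\rho$, but vary with the queue lengths by at most a constant factor.

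Let the arrival rates approach a positive, coordinatewise maximal point of the capacity region along a ray. We show that the bound gains a factor $1/(1-\rho)$ for sets without a dominant state, and a factor $\log(1/(1-\rho))$ for the other sets that cannot carry the traffic. For almost every such point in each face, and a sufficiently large constant factor, a monotone local rule matches these bounds combined with the usual linear one. This gives the exact order of the optimal delay in the class. We also construct, for every $n\geq2$, a graph with $15n$ nodes and a traffic pattern for which all fixed-rate strategies have mean delay at least of order $(1-\rho)^{-n}$. Bounded feedback achieves order $(1-\rho)^{-1}$ there, although the activity process needs time at least of order $(1-\rho)^{1-n}$ to mix.
\end{abstract}

\section{Introduction}

In a wireless network that uses Carrier-Sense Multiple-Access (CSMA), nobody computes a schedule. A node waits for a random time, and transmits if it hears none of its neighbors. The idealized model of Boorstyn {\em et al.}~\cite{BKMS} describes the result as a reversible Markov process on the independent sets of an interference graph. Jiang \& Walrand~\cite{JW} and Rajagopalan {\em et al.}~\cite{RSS} showed that suitable back-off rates support every load in the interior of the capacity region. Much less is known about the delay that has to be paid for this.

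Bouman, Borst \& van Leeuwaarden~\cite{BBL} identified a basic obstruction for fixed rates. Suppose that the activity states in a set $S$ cannot carry the traffic. Then queues grow whenever the process is in $S$, and the mean queue length is at least of order
\[
b(S)=\pi(S)/\Phi(S),
\]
where $\pi(S)$ is the stationary probability of $S$ and $\Phi(S)$ is its bottleneck ratio \cite[Proposition~5.1]{BBL}. For complete partite graphs with largest component size $M$, they deduced a bound of order $(1-\rho)^{-(M-1)}$ at load $\rho$. They obtained a parallel bound for the mixing time. They closed by asking how delay and mixing are related, and whether queue-based strategies can do better than fixed rates in general topologies.

Zocca {\em et al.}~\cite{ZBLN,ZBL} analyzed the corresponding bottlenecks in toric grids and complete partite graphs. Upper bounds in terms of the mixing time were given by Jiang {\em et al.}~\cite{JLNSW}, for fixed and for queue-based rates, in a fraction of the capacity region. Heavy-traffic results for particular queue-based rules are due to Castiel {\em et al.}~\cite{CBMSW} for complete graphs, and to Simatos {\em et al.}~\cite{SBB} for a slotted model with two groups of nodes. Other work lowers the delay by changing the protocol. For instance, Lotfinezhad \& Marbach~\cite{LM} reset the schedule periodically, and Kwak {\em et al.}~\cite{KLE} decorrelate the service by interleaving several schedules. We are not aware of a converse to the bottleneck bound for general graphs.

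In the present paper we prove such a converse for strategies with \emph{bounded feedback}. These have arbitrary base rates, which may depend on the graph and the load, and the queue lengths may change the rates by at most a constant factor. We fix the graph and let the arrival rates be $\rho\xi$, where $\xi$ is a positive maximal point of the capacity region. A state is called dominant if it lies in the smallest face of that region containing $\xi$. We show that every stable strategy in the class has mean total queue length at least of order
\begin{equation}\label{intro}
\frac{1}{1-\rho}
+\frac{1}{1-\rho}\,\max_{S\text{ without dominant states}}b(S)
+\log\Big(\frac{1}{1-\rho}\Big)\max_{S:\ \xi\notin\conv S}b(S),
\end{equation}
with $b(S)$ computed from the base rates. Conversely, for almost every $\xi$ in each face, a monotone local rule with the same base rates and a possibly larger constant factor attains~\eqref{intro}. There are no exceptional $\xi$ when the face is a simplex, as it is for the partite networks in~\cite{BBL}.

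Two consequences bear on the closing questions of~\cite{BBL}. First, take any connected bipartite graph with at least three nodes and equal loads within each side. Then bounded feedback reduces the mean delay of every stable fixed-rate strategy to a fraction $O((1-\rho)\log(1/(1-\rho)))$ of its value. Second, slow mixing need not cause long delays. We construct networks in which the mixing time and the best fixed-rate delay have arbitrarily large exponents, while bounded feedback gives linear delay.

Several of our tools are borrowed. We use the drift method of Eryilmaz \& Srikant~\cite{ES}, and we separate the directions normal to a face from the others as Maguluri \& Srikant~\cite{MS} do for MaxWeight. The corrections to our Lyapunov function are perturbed test functions in the sense of Kushner~\cite{K}. Watching a process only on its dominant states is common in metastability~\cite{BL}, and logarithmic safety stocks appear in Bell \& Williams~\cite{BW}.

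Sections~\ref{mode} and~\ref{prel} contain the model and some preliminary results. We prove the lower bound in Section~\ref{lower} and the matching upper bound in Section~\ref{upper}. Section~\ref{fixed} gives a stronger lower bound for fixed rates. We apply the results to partite graphs in Section~\ref{partite} and to two further families in Section~\ref{exte}, and conclude in Section~\ref{concl}.

\section{Model description}\label{mode}

\paragraph{Network and traffic.}
We use the model of~\cite{BBL} with unit mean transmission times. The interference graph $G$ has nodes $1,\dots,N$ and at least one edge. The incidence vectors of its independent sets form the set $\Omega\subseteq\{0,1\}^N$ of activity states. Node $i$ receives packets according to a Poisson process of rate $\lambda_i$. We write $U(t)\in\Omega$ for the activity state, $L(t)\in\mathbb N_0^N$ for the queue lengths, and $|L|=\sum_iL_i$.

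\paragraph{Random-access mechanism.}
An inactive node $i$ without active neighbors activates at rate $f_i(L_i)$. An active node completes transmissions at rate one, and each completion removes a packet if $L_i>0$. An active node with an empty queue thus sends dummy packets. At a completion the node de-activates with probability $g_i(L_i)$. We denote the generator of $(U,L)$ by $\calG$, and call the strategy \emph{stable} if this process is positive recurrent. Expectations refer to the steady state unless an initial state is specified. By Little's law, $\E|L|$ is proportional to the mean delay.

A strategy is \emph{$\kappa$-bounded}, with \emph{base rates} $\nu_i>0$ and $\psi_i\in(0,1]$, if
\[
\nu_i\leq f_i(l)\leq\kappa\nu_i,\qquad \psi_i/\kappa\leq g_i(l)\leq\psi_i\qquad\text{for all $i$ and $l$}.
\]
The functions and the base rates may depend on the load, but $\kappa$ may not. Fixed-rate strategies are the case $\kappa=1$.

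\paragraph{Heavy-traffic regime.}
Fix a point $\xi\in\conv\Omega$ with positive coordinates that is maximal in the coordinatewise order. Let $\lambda=\rho\xi$ and $\eps=1-\rho>0$. The set $F$ of \emph{dominant states} consists of the states in the smallest face of $\conv\Omega$ that contains $\xi$. Thus $\xi$ is in the relative interior of $\conv F$. We write $F^c=\Omega\setminus F$.

A maximal point of a polytope maximizes a linear functional with positive coefficients. Adding a small multiple of a functional that exposes the face, and normalizing, we obtain a positive vector $a$ and a number $\zeta>0$ with
\[
a\cdot\xi=1,\qquad a\cdot u=1\quad(u\in F),\qquad a\cdot u\leq1-\zeta\quad(u\in F^c).
\]
In particular, no node can activate in a dominant state.

Some results need one of the following conditions. Let $m_\xi$ be the unique distribution on $F$ that has mean $\xi$ and is of the form $m(u)\propto e^{y\cdot u}$.
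\begin{itemize}
\item[(G1)] Every subset of $F$ whose affine hull contains $\xi$ has the same affine hull as $F$.
\item[(G2)] For every non-empty proper subset $F'$ of $F$, the mean of $m_\xi(\cdot\mid F')$ differs from $\xi$.
\end{itemize}
Both always hold if $F$ is affinely independent. In general they hold for almost every $\xi$ in the face. This is clear for (G1). For (G2), recall that the mean of $m$ is an analytic diffeomorphism, as a function of $y$, from the space of directions of the face onto its relative interior. The exceptional $y$ are the critical points of the non-constant analytic functions $\sum_{F'}e^{y\cdot u}/\sum_Fe^{y\cdot u}$, and hence form a null set.

\paragraph{Bottleneck ratios.}
The \emph{base chain} is the activity process with fixed rates $\nu_i$ and $\psi_i$. Denote its generator by $q$. It is reversible with respect to $\pi(u)\propto\prod_i\sigma_i^{u_i}$, where $\sigma_i=\nu_i/\psi_i$. The \emph{flow} of the transition between $u$ and $u-e_i$ is $\psi_i\pi(u)$. For functions $y,y'$ on $\Omega$, write $\pi(y)$ for the mean and
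\[
\calE(y,y')=-\pi(y\,qy')=\sum_u\sum_{i:u_i=1}\psi_i\pi(u)\,[y(u)-y(u-e_i)]\,[y'(u)-y'(u-e_i)].
\]
The flow out of a set $S$ is $Q(S)=\calE(\I_S,\I_S)\leq N$. The bottleneck ratio is $\Phi(S)=Q(S)/\pi(S)$, so that $b(S)=\pi(S)^2/Q(S)$.

Call a non-empty set $S$ \emph{starving} if $\xi\notin\conv S$. Since $\xi$ is maximal, these are exactly the sets for which \cite[Proposition~5.1]{BBL} gives a positive bound when $\rho$ is close to one. Define
\[
\tau=\max\{b(S):S\text{ starving},\ S\cap F\neq\emptyset\},\qquad
v=\max\{b(S):\emptyset\neq S\subseteq F^c\},
\]
and
\[
\Lambda=\frac{1+v}{\eps}+\tau\log\frac1\eps.
\]
This has the same order as~\eqref{intro}. Finally, the base rates are \emph{$A$-admissible} if
\[
\pi(u)\geq1/A\quad(u\in F),\qquad \pi(F^c)\leq A\eps.
\]
For example, $\sigma_i=\eps^{-a_i/\zeta}$ gives $|\Omega|$-admissible rates.

\paragraph{Constants.}
The positive constants $c$ and $C$ may change from line to line. They depend only on $G$, $\xi$, and $\kappa$ or $A$, and never on $\eps$ or the base rates. All statements are for $\eps$ sufficiently small in terms of the same data. We write $x\asymp y$ for $cy\leq x\leq Cy$.

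\section{Preliminary results}\label{prel}

We will use the tree formulas for finite irreducible Markov chains, see \cite[Chapter~6]{FW} and~\cite{PT}. They cover the stationary probabilities, the mean time spent in each state before a given set is hit, and the hitting distribution. Each of these is a ratio of polynomials in the transition rates, with non-negative coefficients and degree at most the number of states. This has the following consequence.
\begin{itemize}
\item[(T)] If each rate is multiplied by a factor in $[e^{-s},e^s]$, then each of these quantities is multiplied by a factor in $[e^{-Cs},e^{Cs}]$, where $C$ depends only on the number of states.
\end{itemize}
The next lemma extends this to queue-based strategies. Let $H$ be the hitting time of $F$, and let $h_0(u)$ be its mean for the base chain started in $u$.

\begin{lemma}\label{compare}
Consider a $\kappa$-bounded strategy. From any initial state $(u,l)$, the mean of $H$ and the probabilities $\PP\{U(H)=u'\}$ are within constant factors of those for the base chain started in $u$. If the strategy is stable, then $\PP\{U=u\}\asymp\pi(u)$ for all $u$.
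\end{lemma}

\textbf{Proof}
For $u'\in F^c$, let $m(u')$ be the mean time spent in $u'$ before $H$. It is finite because the rates are bounded above and below. Let $\bar q(u',u'')$ be the mean number of jumps from $u'$ to $u''$ up to time $H$, divided by $m(u')$. Use the base rates in states where this is undefined. Each $\bar q(u',u'')$ is an average of actual rates, so it is within a factor $\kappa$ of $q(u',u'')$.

Counting entries and exits shows that $m$ solves the linear equations for the mean occupation times of the Markov chain $\bar q$ started in $u$. That chain therefore has the same occupation times and the same hitting distribution, and (T) applies. In the same way, the stationary law of $U$ solves the balance equations for the rates averaged conditionally on $U$.
\qed

\medskip
The quantity $v$ measures the time needed to return to the dominant states.

\begin{lemma}\label{hit}
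We have $v\leq\pi(h_0)=\calE(h_0,h_0)\leq|\Omega|v$. Moreover, $qh_0(u)\leq\pi(F^c)/\pi(u)$ for $u\in F$.
\end{lemma}

\textbf{Proof}
Since $qh_0=-1$ on $F^c$, we have $\calE(h_0,y)=\pi(y)$ whenever $y$ vanishes on $F$. Taking $y=h_0$ gives the equality. Taking $y=\I_S$ with $S\subseteq F^c$ gives $\pi(S)^2\leq\pi(h_0)Q(S)$ by Cauchy--Schwarz.

Now write $h_0=\sum_jd_j\I_{S_j}$, with $d_j>0$ and at most $|\Omega|$ nested sets $S_j\subseteq F^c$. Nested sets satisfy $\calE(\I_{S_j},\I_{S_k})\geq0$, so $\pi(S_j)=\calE(h_0,\I_{S_j})\geq d_jQ(S_j)$. Hence $\pi(h_0)\leq\sum_jb(S_j)\leq|\Omega|v$. The last claim follows from $\pi(qh_0)=0$, because $qh_0\geq0$ on $F$.
\qed

\medskip
For $t>0$, keep only the transitions with flow at least $1/t$, and call the resulting connected components of $\Omega$ the \emph{$t$-classes}. Counting transitions, and applying Cauchy--Schwarz along a path, we see that every $t$-class $S$ satisfies
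\begin{equation}\label{classes}
Q(S)\leq N|\Omega|/t,\qquad (y(u)-y(u'))^2\leq|\Omega|\,t\,\calE(y,y)\quad(u,u'\in S).
\end{equation}

We next show that stability forces admissibility. Define the rate at which capacity is wasted as
\[
\omega=1-\sum_ia_iU_i\I_{\{L_i>0\}}=(1-a\cdot U)+\sum_ia_iU_i\I_{\{L_i=0\}}.
\]
In a stable system $\E[U_i\I_{\{L_i>0\}}]=\lambda_i$, and therefore
\begin{equation}\label{waste}
\E\omega=\eps,\qquad \PP\{U\notin F\}\leq\eps/\zeta,\qquad \E U_i-\lambda_i=\PP\{U_i=1,L_i=0\}\leq\eps/a_i.
\end{equation}

\begin{lemma}\label{adm}
For every $\kappa$ there is an $A$ such that the base rates of every stable $\kappa$-bounded strategy are $A$-admissible.
\end{lemma}

\textbf{Proof}
Lemma~\ref{compare} and~\eqref{waste} give $\pi(F^c)\leq C\eps$. Let $u^*$ maximize $\pi$ on $F$, so that $\pi(u^*)\geq c$. The function $\Delta(u)=\log(\pi(u^*)/\pi(u))$ is affine in $u$ and non-negative on $F$.

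By~\eqref{waste}, the point $\bar\theta=\E[U\mid U\in F]$ is within $C\eps$ of $\xi$. Hence it is a convex combination of the states in $F$ with all coefficients at least $c$. Lemma~\ref{compare} also gives $\PP\{U=u\mid U\in F\}\leq Ce^{-\Delta(u)}$. Thus
\[
c\max_F\Delta\leq\Delta(\bar\theta)\leq C\sum_{u\in F}\Delta(u)e^{-\Delta(u)}\leq C,
\]
which bounds $\pi$ from below on $F$.
\qed

\medskip
Finally, we will use that $\E\,\calG y=0$ whenever the jumps of $y(U,L)$ are bounded by a multiple of $1+|L|$ and $\E|L|<\infty$. This follows by truncating $y$ and using dominated convergence.

\section{Queue-based strategies: lower bound}\label{lower}

In this section we extend the bottleneck bound to bounded feedback and strengthen it. Conditions (G1) and (G2) are not needed.

\begin{theorem}\label{thmlower}
Every stable $\kappa$-bounded strategy satisfies
\[
\E|L|\geq c\Big(\frac{1+v}{\eps}+\tau\log\frac1\eps\Big).
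\]
\end{theorem}

\textbf{Proof}
We may assume that $\E|L|<\infty$, and consider the stationary process on the whole time axis.

\emph{Sets without dominant states.}
The workload $Z=a\cdot L$ has drift $\omega-\eps$. The identity $\E\,\calG Z^2=0$ reads
\begin{equation}\label{decomp}
\eps\,\E Z=\sum_ia_i^2\lambda_i+\E[Z\omega]\geq c+\zeta\,\E[Z\I_{\{U\notin F\}}].
\end{equation}
This is a work decomposition in the spirit of Fuhrmann \& Cooper~\cite{FC}.

Let $H^-$ be the time elapsed at time $0$ since $U$ was last in $F$. By stationarity it has the same law as $H$. Lemmas~\ref{compare} and~\ref{hit} therefore give $\E H^-\geq cv$. For integers $j\geq0$, put
\[
X_j=\int_{-j}^0(\omega(s)-\eps)\,{\rm d}s-Z(0)+Z(-j).
\]
Outside $F$ the drift of $Z$ is at least $2\zeta/3$. Taking $j=\lfloor H^-\rfloor$ and using $Z(-j)\geq0$, we obtain
\[
Z(0)\I_{\{U(0)\notin F\}}\geq\frac\zeta3\lfloor H^-\rfloor-\sum_{j\geq1}\Big(X_j-\frac{\zeta j}{3}\Big)^+.
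\]
Now $X_j$ is the increment over a time $j$ of a martingale with bounded jumps, which occur at rate at most $2N$. Bernstein's inequality gives $\PP\{X_j>\zeta j/3+x\}\leq e^{-c(j+x)}$ for $x\geq0$, so the sum has mean at most $C$. By~\eqref{decomp}, $\eps\,\E Z\geq\max\{c,cv-C\}$. Hence
\begin{equation}\label{first}
\E|L|\geq c(1+v)/\eps.
\end{equation}

\emph{Sets with dominant states.}
Let $S$ attain the maximum in the definition of $\tau$, and put $S_0=S\cap F$. Then $Q(S)\leq1/\tau$. In the base chain, the stationary rate of passages from $S_0$ to $F\setminus S_0$ is
\[
\sum_{u\in S_0}\pi(u)\sum_{u'\neq u}q(u,u')\,\PP_{u'}\{U(H)\notin S_0\}.
\]
This is at most $Q(S)$, because each passage includes an exit from $S$.

Now watch the process $(U,L)$ only while $U\in F$. This gives a Markov chain whose clock runs no faster than real time. By Lemmas~\ref{compare} and~\ref{adm}, its rate of leaving $\{U\in S_0\}$ is at most $C/\tau$ in every state. Hence, from any initial state with $U(0)\in S_0$, the activity process avoids $F\setminus S_0$ during $[0,t]$ with probability at least $e^{-Ct/\tau}$.

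Since $\xi\notin\conv S_0$, there is a vector $z$ with $z\cdot(u-\xi)\geq1$ for all $u\in S_0$. By adding a multiple of $a$ we may take $z$ positive. As long as $U\in S_0\cup F^c$, the drift of $z\cdot L$ satisfies
\[
z\cdot(\lambda-U)+\sum_iz_iU_i\I_{\{L_i=0\}}\leq-1+C\omega,
\]
where we use that $\omega\geq\zeta$ on $F^c$.

We have $\PP\{U\in S_0\}\geq c$. Let $t$ be a sufficiently large constant multiple of $\E|L|$. Then Markov's inequality gives $\PP\{U\in S_0,\ z\cdot L\leq t/4\}\geq c$, and~\eqref{first} gives $t\geq c/\eps$. With probability at least $ce^{-Ct/\tau}$ we therefore have
\[
0\leq z\cdot L(t)\leq-\frac{3t}{4}+C\int_0^t\omega(s)\,{\rm d}s+X(t),
\]
where $X$ is a martingale with $\E X(t)^2\leq Ct$. On that event, either $X(t)\geq t/4$ or $\int_0^t\omega(s)\,{\rm d}s\geq ct$. The first has probability at most $C/t\leq C\eps$. The second has probability at most $C\eps$ by~\eqref{waste}. Thus $e^{-Ct/\tau}\leq C\eps$, which yields $\E|L|\geq c\tau\log(1/\eps)$.
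\qed

\medskip
The two gains have different causes. Work that accumulates outside $F$ is cleared only at rate $\eps$. A stay in a starving set of dominant states wastes nothing until some queue empties. Such stays occasionally last much longer than $\tau$, however, so the queues must hold a reserve of order $\tau\log(1/\eps)$ for the waste to remain below $\eps$.

The proof does not use locality. The theorem remains true if the rates of each node depend on the entire state $(U,L)$, within the same bounds.

\section{Queue-based strategies: upper bound}\label{upper}

We now show that Theorem~\ref{thmlower} cannot be improved when (G1) holds. Given $A$-admissible base rates, consider the strategy
\begin{equation}\label{rule}
f_i(l_i)=\nu_i\exp(\alpha a_i+\beta w_i),\qquad w_i=\min\Big\{1,\frac{(l_i-B)^+}{R}\Big\},\qquad g_i\equiv\psi_i.
\end{equation}
Each node thus raises its activation rate by a factor $e^\beta$ as its queue grows from $B$ to $B+R$. The parameters $\alpha$ and $\beta$ will be positive constants, so the strategy has bounded feedback. For $w\in[0,1]^N$, let $q^w$, $\pi^w$ and $\calE^w$ refer to the activity process with the weights frozen at $w$.

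Call a subset of $F$ \emph{full} if it has the same affine hull as $F$ and $\xi$ lies in the relative interior of its convex hull. Throughout this section, $t\geq1$ is a number such that
\begin{equation}\label{full}
\text{every $t$-class meets $F$ in an empty or a full set.}
\end{equation}
Under (G1) we can take $t=2N|\Omega|A^2\tau$. This is at least one because $\tau\geq1/(NA^2)$. By~\eqref{classes}, a $t$-class $S\neq\Omega$ that meets $F$ has $b(S)\geq2\tau$, so it is not starving. Hence $\xi\in\conv(S\cap F)$, and (G1) shows that $S\cap F$ is full.

Let $\calN$ be the space of vectors $z$ for which $z\cdot u$ is constant on $F$. Let $W$ be the union of those closed faces of the cube $[0,1]^N$ that do not meet $\calN$. Since $W$ is compact and disjoint from $\calN$, there is a constant $\gamma\in(0,1/2]$ such that
\begin{equation}\label{gamma}
\max_{u\in F'}w\cdot(u-\xi)\geq4\gamma\qquad\text{for all $w\in W$ and all full sets $F'$}.
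\end{equation}
We set $\beta=\gamma^{-1}\log A$.

Further define the polytope $P=\calN\cap[0,1]^N$, which contains a positive multiple of $a$. Choose $c_0\in(0,1]$ below every $\xi_i$, below every positive coordinate of a vertex of $P$, and below $z\cdot\xi$ for every non-zero vertex $z$ of $P$.

The first lemma controls the time spent outside $F$, and fixes $\alpha$.

\begin{lemma}\label{lemh}
There are a constant $\alpha$ and a function $h$ with $0\leq h\leq Ch_0$ such that, for all $w\in[0,1]^N$,
\[
q^wh\leq-\I_{F^c}+\frac{c_0\eps}{8(N+1)}.
\]
\end{lemma}

\textbf{Proof}
Let a controller choose $w\in\{0,1\}^N$ as a function of the activity state, and let $h(u)$ be the largest mean hitting time of $F$ from $u$. Every such control reaches $F$. The optimality equation for this finite problem~\cite{BT} therefore gives $q^wh\leq-1$ on $F^c$ for all $w\in\{0,1\}^N$. As $q^wh$ is affine in the numbers $e^{\beta w_i}$, the inequality extends to $[0,1]^N$.

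Let $\tilde h$ be the mean hitting time of $F$ under $q^0$. By (T), $h\leq C'\tilde h$, where $C'$ depends on $\beta$ but not on $\alpha$. Only de-activations are possible in a state $u\in F$. Lemma~\ref{hit}, applied to $q^0$, thus gives
\[
q^wh(u)\leq C'q^0\tilde h(u)\leq C'\frac{\pi^0(F^c)}{\pi^0(u)}\leq C'e^{-\alpha\zeta}A^2\eps.
\]
Take $\alpha$ to be a large enough constant. Then (T) also gives $\tilde h\leq Ch_0$.
\qed

\medskip
The next lemma says that weights in $W$ produce a restoring drift within time of order $t$. The activity process only needs to equilibrate within its current $t$-class for this to happen. Put $\delta_w(u)=\I_F(u)\,w\cdot(\xi-u)$.

\begin{lemma}\label{lemphi}
There are a number $T$ with $1\leq T\leq Ct$ and functions $\phi_w$ on $\Omega$, $w\in[0,1]^N$, such that
\[
q^w\phi_w+\delta_w=\I_F\,\phi_w/T,\qquad |\phi_w|\leq NT,\qquad |\phi_w-\phi_{w'}|\leq CT\|w-w'\|_\infty.
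\]
If $w\in W$, then $\phi_w\leq-2\gamma T$ on $F$.
\end{lemma}

\textbf{Proof}
Kill the chain $q^w$ at rate $1/T$ while it is in $F$. Let $K_w=(T^{-1}\I_F-q^w)^{-1}$ be its matrix of mean occupation times, and put $\phi_w=K_w\delta_w$. This gives the equation. The two bounds follow from $\sum_{u'\in F}K_w(u,u')=T$ and from (T), where killing is viewed as hitting an extra state.

Let $w\in W$, and let $F'$ be a non-empty intersection of $F$ with a $t$-class. The law $m=\pi^w(\cdot\mid F')$ is obtained by tilting $\pi(\cdot\mid F')$ with $e^{\beta w\cdot u}$. Since relative entropy is non-negative,
\[
\beta\sum_um(u)\,w\cdot u\geq\log\sum_u\pi(u\mid F')e^{\beta w\cdot u}\geq\beta\max_{u\in F'}w\cdot u-\log A.
\]
By~\eqref{gamma} and the choice of $\beta$, the mean of $\delta_w$ under $m$ is at most $-3\gamma$.

Write $\delta_w=\bar\delta+\delta'$, where $\bar\delta$ equals this mean on each $F'$ and vanishes on $F^c$. Then $K_w\bar\delta\leq-3\gamma T$. The bounded function $\delta'$ has $\pi^w$-mean zero on every $t$-class. Using~\eqref{classes} and $\pi^w\asymp\pi$, we find for $y=K_w\delta'$ that
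\[
T^{-1}\pi^w(\I_Fy^2)+\calE^w(y,y)=\pi^w(\delta'y)\leq C\sqrt{t\,\calE^w(y,y)}\leq\calE^w(y,y)+Ct.
\]
Hence $|y|\leq C\sqrt{tT}$ on $F$. This is at most $\gamma T$ when $T$ is a large enough constant multiple of $t$.
\qed

\medskip
We turn to the queue lengths. Let $R=C_1T$, where the constant $C_1\geq2N$ is chosen below, and put
\[
r=\frac{16N}{c_0\eps},\qquad B=\frac{NR+2Nr+4R\log(1/\eps)}{c_0}.
\]
For a real vector $l\geq0$, write $x_i=l_i-B$ and define
\[
\Psi=\sum_i\int_0^{x_i}\min\{1,s^+/R\}\,{\rm d}s,\qquad
Y=r^{-N}\int_{[0,r]^N}Y_0(x+y)\,{\rm d}y,\qquad Y_0(x)=\max_{z'\in P}z'\cdot x.
\]
The gradient of $\Psi$ is the weight vector $w$ in~\eqref{rule}. The gradient $z$ of $Y$ is an average of maximizing vertices of $P$. So $z\in P$, and each coordinate of $z$ changes by at most $1/r$ when one coordinate of $l$ changes by at most one.

The function $Y$ is a workload: apart from empty queues, it is served at the same rate in all dominant states. The gap $\Gamma=\Psi-Y$ measures how unbalanced the queues are. We combine the two in
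\[
\Theta=R+Y+R\log\big(1+\eps^2e^{\Gamma/R}\big),
\]
whose gradient is
\[
\nabla\Theta=(1-p)z+pw\in[0,1]^N,\qquad p=\frac{\eps^2e^{\Gamma/R}}{1+\eps^2e^{\Gamma/R}}.
\]

\begin{lemma}\label{lemtheta}
The function $\Theta$ has the following properties.

{\rm (i)} If $w\notin W$, then $p\leq e^N\eps^2$.

{\rm (ii)} If $l_i=0$, then $\partial_i\Theta\leq\eps^2$.

{\rm (iii)} We have $\max\{R,c|l|-NB\}\leq\Theta\leq C(|l|+B)$. If $|l|\geq CB$, then $\xi\cdot\nabla\Theta\geq c_0$.

{\rm (iv)} When $l_i$ changes by at most one, $p$ changes by at most $2p/R$, and $\partial_i\Theta$ by at most $1/r+3p/R$.
\end{lemma}

\textbf{Proof}
Note that $\sum_jx_j^+-NR\leq\Psi\leq\sum_jx_j^+$. Also $0\leq Y_0(x)\leq Y\leq Y_0(x+y)+Nr$ for every $y\in[0,r]^N$.

(i) The smallest face of the cube that contains $w$ meets $\calN$, say in $z'$. Then $z'_j=0$ if $x_j\leq0$, and $z'_j=1$ if $x_j\geq R$. Hence $Y\geq z'\cdot x\geq\Psi-NR$, so $\Gamma\leq NR$.

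(ii) Here $w_i=0$, so we may assume that $z_i>0$. Then some vertex $z'$ with $z'_i\geq c_0$ attains $Y_0(x+y)$ for some $y\in[0,r]^N$. Since $x_i=-B$, this gives $Y\leq\sum_jx_j^+-c_0B+2Nr$. Thus $\Gamma\geq4R\log(1/\eps)$, and $1-p\leq\eps^2$.

(iii) The lower bound holds because $P$ contains a positive multiple of $a$. The upper bound follows from $\Theta\leq2R+\max\{Y,\Psi\}$. If $|l|\geq CB$, then $Y_0(x+y)>0$ for all $y\in[0,r]^N$. All maximizing vertices are then non-zero, so $\xi\cdot z\geq c_0$. Also some $w_j$ equals one, so $\xi\cdot w\geq c_0$.

(iv) Since $|\partial_i\Gamma|\leq1$, we have $|\partial_i\log p|\leq1/R\leq1$. This gives the first claim, and the second follows from the formula for $\nabla\Theta$.
\qed

\begin{theorem}\label{thmupper}
Let the base rates be $A$-admissible, and let $t\geq1$ satisfy~\eqref{full}. With the above parameters, strategy~\eqref{rule} is stable and
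\[
\E|L|\leq C\Big(\frac{1+v}{\eps}+t\log\frac1\eps\Big).
\]
In particular, if {\rm (G1)} holds, then it achieves $\E|L|\leq C\Lambda$.
\end{theorem}

\textbf{Proof}
Put $J=p\,\phi_w(u)+(N+1)h(u)$, and consider the Lyapunov function
\[
\mathcal V=\tfrac12\Theta^2+\Theta J.
\]
It is non-negative, because $\Theta\geq R\geq2NT$.

By parts (ii) and (iv) of Lemma~\ref{lemtheta},
\[
\calG\Theta\leq-\eps\,\xi\cdot\nabla\Theta+(\xi-u)\cdot\nabla\Theta+N\eps^2+2N(1/r+3p/R).
\]
Since $z\in\calN$, the second term equals $p\,\delta_w(u)$ on $F$. On $F^c$ it is at most $N$. Lemmas~\ref{lemh} and~\ref{lemphi} now give
\[
\calG\Theta+q^wJ\leq-\eps\,\xi\cdot\nabla\Theta+\big[p\,\I_F\,\phi_w/T-\I_{F^c}\big]+\frac{c_0\eps}{4}+N\eps^2+\frac{6Np}{R}.
\]
The bracket is at most $-2\gamma p+C\eps^2$. On $F^c$ this holds because $2\gamma\leq1$. On $F$ it follows from Lemma~\ref{lemphi} if $w\in W$, and from Lemma~\ref{lemtheta}(i) otherwise. Therefore
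\begin{equation}\label{drift}
\calG\Theta+q^wJ\leq\eps\Big(\frac{c_0}2-\xi\cdot\nabla\Theta\Big)+p\Big(\frac{6N}{R}-2\gamma\Big).
\end{equation}

It remains to account for the dependence of $\Theta J$ on the queue lengths. We have $\calG=q^w+\calD$, where $q^w$ acts on $u$ only and
\begin{align*}
\calD y(u,l)={}&\sum_i\lambda_i\,[y(u,l+e_i)-y(u,l)]
+\sum_{i:u_i=1,\,l_i>0}(1-\psi_i)\,[y(u,l-e_i)-y(u,l)]\\
&+\sum_{i:u_i=1,\,l_i>0}\psi_i\,[y(u-e_i,l-e_i)-y(u-e_i,l)].
\end{align*}
A unit step in $l$ changes $\Theta$ by at most $1\leq\Theta/R$, changes $p$ by at most $2p/R$, and changes $\phi_w$ by at most $CT/R$. Hence $\calD(\Theta p\phi_w)\leq C_2\Theta pT/R$, where $C_2$ does not depend on $C_1$. Since $\Theta$ is non-decreasing and $h\geq0$, only arrivals contribute positively to $\calD(\Theta h)$, so $\calD(\Theta h)\leq Nh(u)$. Finally, $\calG(\Theta^2/2)\leq\Theta\,\calG\Theta+N$.

Choose $C_1=\max\{2N,(6N+C_2)/(2\gamma)\}$. Then the terms proportional to $\Theta p$ have a non-positive sum. From~\eqref{drift} and Lemma~\ref{lemtheta}(iii) we obtain
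\[
\calG\mathcal V\leq\eps\Theta\Big(\frac{c_0}2-\xi\cdot\nabla\Theta\Big)+C(1+h(u))\leq-c\eps|l|+C\eps B+C(1+h(u)).
\]
The process is irreducible and has bounded rates, so Foster's criterion gives stability. Integrating the inequality over time and using $\mathcal V\geq0$ gives
\[
c\eps\,\E|L|\leq C\eps B+C(1+\E h(U)).
\]
By Lemmas~\ref{compare}, \ref{hit} and~\ref{lemh}, $\E h(U)\leq C\pi(h_0)\leq Cv$. Since $B\leq C(1/\eps+t\log(1/\eps))$, the result follows.
\qed

\medskip
The two theorems together identify the best achievable delay.

\begin{corollary}\label{opt}
Assume {\rm (G1)}, and let $\kappa$ be a sufficiently large constant. Then the infimum of $\E|L|$ over all stable $\kappa$-bounded strategies has the same order as the infimum of $\Lambda$ over all $2|\Omega|$-admissible base rates.
\end{corollary}

\textbf{Proof}
The upper bound is Theorem~\ref{thmupper} with $A=2|\Omega|$. For the lower bound, take a stable $\kappa$-bounded strategy. By Lemma~\ref{adm}, the vector $(\log\sigma_i)$ is within distance $C$ of $\calN$. Change the $\nu_i$ so that it becomes its projection on $\calN$ plus a large constant multiple of $a$. The new $\pi$ is constant on $F$ and has $\pi(F^c)\leq\eps$, so the new rates are $2|\Omega|$-admissible. Each $b(S)$ has changed by at most a constant factor, and Theorem~\ref{thmlower} applies.
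\qed

\section{Fixed-rate strategies}\label{fixed}

Only starving sets enter $\Lambda$. Without feedback, and under (G2), every set that splits the dominant states matters, and it costs a factor $1/\eps$. Define
\[
\tau^*=\max\{b(S):\emptyset\neq S\cap F\neq F\}\geq\tau.
\]
The mechanism is the familiar effect of the asymptotic variance on a Markov-modulated queue, see for instance Burman \& Smith~\cite{BS}. We need a version that is uniform in the rates.

\begin{proposition}\label{propfixed}
If {\rm (G2)} holds, then every stable fixed-rate strategy satisfies $\E|L|\geq c\,\tau^*/\eps$.
\end{proposition}

\textbf{Proof}
Assume that $\E|L|<\infty$, put $\theta=\E U$, and let $S$ attain $\tau^*$. By~\eqref{waste}, the product-form law $\pi(\cdot\mid F)$ has mean $\xi+O(\eps)$. It therefore tends to $m_\xi$, uniformly over stable rates. By (G2) there is a node $i$ with $|\pi(\I_S(u_i-\theta_i))|\geq c$.

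Let $y$ solve $qy=u_i-\theta_i$ with $\pi(y)=0$, and put $s^2=\calE(y,y)$. Then $c\leq\calE(\I_S,y)^2\leq Q(S)s^2$, so $s^2\geq c\tau^*$.

By~\eqref{classes} and Lemma~\ref{adm}, $F$ lies in a single $t$-class for some $t\leq C\tau^*$. The oscillation of $y$ on $F$ is thus at most $C(\tau^*s^2)^{1/2}\leq Cs^2$. Stopping at $H$ and using $\pi(y)=0$ gives
\begin{equation}\label{ybound}
|y(u)|\leq Cs^2+h_0(u)+\pi(h_0).
\end{equation}

For $u_i=1$ put $\hat y(u)=(1-\psi_i)y(u)+\psi_iy(u-e_i)$, and put $\hat y(u)=0$ otherwise. Then
\[
\pi(\hat y)=\pi(u_iy)-\calE(u_i,y)=-s^2+\theta_i(1-\theta_i).
\]
The function $l_i^2/2+l_iy(u)$ has zero mean drift, which gives
\[
(\theta_i-\lambda_i)\,\E L_i=\lambda_i+s^2-\theta_i(1-\theta_i)+\E[\hat y(U)\I_{\{L_i=0\}}].
\]
By Cauchy--Schwarz and Lemma~\ref{hit},
\[
\sum_{u:u_i=1}\psi_i\pi(u)h_0(u-e_i)\leq\pi(h_0)+\calE(h_0,h_0)^{1/2}\leq C(1+v).
\]
Together with~\eqref{waste} and~\eqref{ybound}, this bounds the last expectation in absolute value by $C\eps s^2+C(1+v)$. As $\theta_i-\lambda_i\leq C\eps$, we find that $\eps\,\E|L|\geq c\tau^*-C(1+v)$. Combining this with~\eqref{first} completes the proof.
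\qed

\section{Partite graphs}\label{partite}

We now return to the setting of~\cite{BBL}. The nodes are divided into independent sets $V_1,\dots,V_K$, and $\xi$ is a convex combination of their incidence vectors $1_{V_k}$ with positive coefficients. Under \cite[Assumption~7.1]{BBL} the dominant states are the vectors $1_{V_k}$. The same is true in any connected bipartite graph, since these are the only two states that cover every edge. In both cases (G1) and (G2) hold.

Two general observations will be useful. First, every node is active in some dominant state, so admissibility implies $\sigma_i\geq c/\eps$. Consequently,
\begin{equation}\label{holes}
\pi(u)\leq C\eps^j\quad\text{if $u$ is obtained from a dominant state by de-activating $j$ nodes.}
\end{equation}
Second, for admissible rates with $\psi_i\equiv1$,
\begin{equation}\label{notraps}
v\leq|\Omega|\quad\text{if every state can be extended to a dominant state.}
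\end{equation}
To see this, let $u$ be the most likely state of $S\subseteq F^c$. An activation from $u$ leads to a more likely state, and so leaves $S$. Hence $Q(S)\geq\pi(u)\geq\pi(S)/|\Omega|$.

\begin{theorem}\label{complete}
Let $G$ be complete $K$-partite with $K\geq2$ and largest component size $M\geq2$, and let $\xi$ be as above. For every sufficiently large $\kappa$, the optimal value of $\E|L|$ over stable $\kappa$-bounded strategies is of order
\[
\Big(\frac1{1-\rho}\Big)^{M-1}\log\frac1{1-\rho}.
\]
Every stable fixed-rate strategy has $\E|L|\geq c(1-\rho)^{-M}$.
\end{theorem}

\textbf{Proof}
As in~\cite{BBL}, let $S$ consist of the states in which a given largest component has an active node. This set is starving, and can be left only from states with one active node. By~\eqref{holes}, all admissible rates have $\tau\geq c\eps^{1-M}$. The lower bounds follow from Theorem~\ref{thmlower} and Proposition~\ref{propfixed}.

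For the upper bound, take $\psi_i=1$ and $\nu_i=\eps^{-M/|V_k|}$ for $i\in V_k$. These rates are admissible, and every transition has flow at least $c\eps^{M-1}$. Thus $\tau\leq C\eps^{1-M}$, and we can apply~\eqref{notraps} and Theorem~\ref{thmupper}.
\qed

\medskip
The exponent $M-1$ in \cite[Theorem~6.2]{BBL} is therefore too small for fixed rates, but exactly right for bounded feedback. The next theorem shows that the same gain occurs on general bipartite graphs, including lines, even rings, grids and even tori.

\begin{theorem}\label{bip}
Let $G$ be connected and bipartite with $N\geq3$, and let $\xi$ be as above. If a stable fixed-rate strategy has mean total queue length $D$, then strategy~\eqref{rule} with the same base rates achieves
\[
\E|L|\leq C(1-\rho)\log\Big(\frac1{1-\rho}\Big)D.
\]
\end{theorem}

\textbf{Proof}
The base rates are admissible by Lemma~\ref{adm}, and $D\geq c\tau/\eps$ by Proposition~\ref{propfixed}. In view of Theorem~\ref{thmupper}, it suffices to prove that $1+v\leq C\eps\tau$.

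Consider the starving set that consists of $1_{V_1}$ and the states one transition away. Since $N\geq3$, every transition out of it joins two non-dominant states. Hence $\tau\geq c/\eps$.

For states $u$ and $u'$, let $u\vee u'$ be their maximum on $V_1$ and their minimum on $V_2$. Define $u\wedge u'$ the other way round. Both are states, and the product form gives $\pi(u\vee u')\pi(u\wedge u')=\pi(u)\pi(u')$. In particular, $\pi(u\vee u')\geq\pi(u)\pi(u')$.

By~\eqref{classes} there is a path $u^0=1_{V_2},u^1,\dots,u^m=1_{V_1}$ whose flows are all at least $c/\tau$. Let $S\subseteq F^c$, and let $u$ be its most likely state. The sequence $u\vee u^j$ leads from $u$ to $1_{V_1}$, so it leaves $S$. Each of its moves switches the same node in the same direction as the original path, and hence has flow at least $c\pi(u)/\tau$. Thus $Q(S)\geq c\pi(S)/\tau$, and $b(S)\leq C\pi(S)\tau\leq C\eps\tau$.
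\qed

\section{Extensions}\label{exte}

We finish with two families in which the dominant states need not form a simplex. The first is the $n\times n$ input-queued switch, $n\geq2$. Its nodes are the entries of a matrix, and two nodes interfere if they share a row or a column. Let $\xi$ be a positive doubly stochastic matrix, so that $F$ consists of the permutation matrices. In the slotted model, centralized MaxWeight scheduling achieves order $1/\eps$ in this regime~\cite{MS}.

\begin{proposition}\label{switch}
For the switch, with $\xi$ as above and $\kappa$ sufficiently large, the optimal value of $\E|L|$ over stable $\kappa$-bounded strategies is of order $\eps^{-1}\log(1/\eps)$. Under {\rm (G2)}, every stable fixed-rate strategy has $\E|L|\geq c\eps^{-2}$.
\end{proposition}

\textbf{Proof}
A permutation matrix and the states one transition away form a starving set. Every transition out of it joins two non-dominant states. So all admissible rates have $\tau\geq c/\eps$, which gives both lower bounds.

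For the upper bound, take the admissible rates $\nu_i=1/\eps$ and $\psi_i=1$. A transposition can be carried out by two de-activations and two activations, each with flow at least $c\eps$. Hence $F$ lies in a single $t$-class with $t\leq C/\eps$. Now apply~\eqref{notraps} and Theorem~\ref{thmupper}.
\qed

\medskip
The second family separates delay from mixing. Three teams of $n\geq2$ players sit at a round table with five benches. The graph $G_n$ has a node for each pair of a player and a bench, so it has $15n$ nodes. Two nodes interfere if they would
\begin{itemize}
\item put one player on two benches,
\item put teammates on distinct, non-adjacent benches, or
\item put players of different teams on the same bench.
\end{itemize}
An activity state is thus a partial seating in which each team occupies at most two adjacent benches.

Every partial seating can be completed. A player can join a seated teammate, and a team with nobody seated finds a free bench because the other teams use at most four. The complete seatings span a face of $\conv\Omega$ that consists of maximal points. Its barycenter $\xi^0$ has all coordinates equal to $1/5$.

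\begin{theorem}\label{table}
For $G_n$, and every $\xi$ in this face that is sufficiently close to $\xi^0$, the following hold.

{\rm (i)} A strategy of the form~\eqref{rule}, with constant $\alpha$ and $\beta$, is stable and has $\E|L|\leq C/(1-\rho)$.

{\rm (ii)} There is a set $S\subseteq\Omega$ such that every stable $\kappa$-bounded strategy, including that in {\rm (i)}, satisfies
\[
c\leq\PP\{U\in S\}\leq1-c,\qquad \PP\{U(0)\in S,\ U(s)\notin S\}\leq Cs(1-\rho)^{n-1}\quad(s\geq0).
\]

{\rm (iii)} If {\rm (G2)} holds, as it does for almost every such $\xi$, then every stable fixed-rate strategy has $\E|L|\geq c(1-\rho)^{-n}$.
\end{theorem}

\textbf{Proof}
The set $F$ consists of the complete seatings. Split it into $F_+$ and $F_-$ according to the cyclic order of the teams.

Each of these two sets is connected by moves in which one player changes bench. Indeed, each team can gather on one bench, and can then move to an adjacent free bench one player at a time. In this way the teams can be brought to three consecutive benches and rotated around the table.

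A complete rotation moves every player from every bench to the next. The corresponding differences of states span all directions of the face. So $F_+$ and $F_-$ have the same affine hull as $F$. Both sets are invariant under rotation, and hence have barycenter $\xi^0$. They are therefore full for all $\xi$ in the face near $\xi^0$.

Take the admissible rates $\nu_i=1/\eps$ and $\psi_i=1$. A change of bench consists of two transitions, each with flow at least $c$. Thus~\eqref{full} holds with a constant $t$. Part (i) follows from~\eqref{notraps} and Theorem~\ref{thmupper}.

Let $S$ be the set of states in which all three teams are present, in the cyclic order of $F_+$. Then $S\cap F=F_+$. The set $S$ can only be left when the last seated player of a team stands up, and at least $n-1$ players are unseated just before that. By~\eqref{holes}, $Q(S)\leq C\eps^{n-1}$ for all admissible rates. Part (ii) now follows from Lemmas~\ref{compare} and~\ref{adm}. Moreover $\tau^*\geq c\eps^{1-n}$, and Proposition~\ref{propfixed} gives (iii).
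\qed

\medskip
The five nodes of one player form a clique with load $\rho$, so no scheduler can improve on the order in (i). By (ii), the activity process nevertheless remembers its cyclic order for a time at least of order $(1-\rho)^{1-n}$. Fixed rates give different throughputs in the two cyclic orders, and the queues have to absorb the difference. With feedback, each cyclic order carries the traffic by itself.

\section{Conclusions}\label{concl}

We have determined the order of the optimal heavy-traffic delay under bounded feedback, for every interference graph and every positive maximal traffic direction that satisfies (G1). The bottleneck quantities of~\cite{BBL} give the complete answer once they are multiplied by $1/(1-\rho)$ or $\log(1/(1-\rho))$ and added to the linear term. Slow mixing matters only when it confines the network to a set of states that cannot carry the traffic.

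The results have three limitations. The constants depend on the graph, and we have not tracked their growth with its size. The strategy is local once its parameters are set, but those parameters depend on the graph and the load. Finally, the lower bound does not cover rules such as $f(l)=l$, whose rates vary by an unbounded factor, and the results in~\cite{BBL,SBB} indicate that such rules can do better on some graphs. It would be interesting to know whether they can remove the logarithm in Proposition~\ref{switch}, and whether a rule that does not know the load can attain the exponent in Corollary~\ref{opt}.

\begin{thebibliography}{99}

\bibitem{BW} S.L. Bell and R.J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. \emph{Ann. Appl. Probab.} 11, 2001.

\bibitem{BL} J. Beltr\'an and C. Landim. Tunneling and metastability of continuous time Markov chains. \emph{J. Stat. Phys.} 140, 2010.

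\bibitem{BT} D.P. Bertsekas and J.N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Math. Oper. Res.} 16, 1991.

\bibitem{BKMS} R.R. Boorstyn, A. Kershenbaum, B. Maglaris and V. Sahin. Throughput analysis in multihop CSMA packet radio networks. \emph{IEEE Trans. Commun.} 35, 1987.

\bibitem{BBL} N. Bouman, S.C. Borst and J.S.H. van Leeuwaarden. Delay performance and mixing times in random-access networks. arXiv:1305.3774, 2013.

\bibitem{BS} D.Y. Burman and D.R. Smith. An asymptotic analysis of a queueing system with Markov-modulated arrivals. \emph{Oper. Res.} 34, 1986.

\bibitem{CBMSW} E. Castiel, S.C. Borst, L. Miclo, F. Simatos and P. Whiting. Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms. arXiv:1904.03980, 2019.

\bibitem{ES} A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Syst.} 72, 2012.

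\bibitem{FW} M.I. Freidlin and A.D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.

\bibitem{FC} S.W. Fuhrmann and R.B. Cooper. Stochastic decompositions in the M/G/1 queue with generalized vacations. \emph{Oper. Res.} 33, 1985.

\bibitem{JLNSW} L. Jiang, M. Leconte, J. Ni, R. Srikant and J. Walrand. Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling. arXiv:1008.0227, 2010.

\bibitem{JW} L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. \emph{IEEE/ACM Trans. Netw.} 18, 2010.

\bibitem{K} H.J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{KLE} J. Kwak, C.-H. Lee and D.Y. Eun. Exploiting the past to reduce delay in CSMA scheduling: a high-order Markov chain approach. arXiv:1302.3250, 2013.

\bibitem{LM} M. Lotfinezhad and P. Marbach. Throughput-optimal random access with order-optimal delay. arXiv:1009.5944, 2010.

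\bibitem{MS} S.T. Maguluri and R. Srikant. Queue length behavior in a switch under the MaxWeight algorithm. arXiv:1503.05872, 2015.

\bibitem{PT} J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. \emph{Bernoulli} 24, 2018.

\bibitem{RSS} S. Rajagopalan, D. Shah and J. Shin. Network adiabatic theorem: an efficient randomized protocol for contention resolution. In \emph{Proc. ACM SIGMETRICS/Performance}, 2009.

\bibitem{SBB} F. Simatos, N. Bouman and S.C. Borst. Lingering issues in distributed scheduling. arXiv:1302.2824, 2013.

\bibitem{ZBL} A. Zocca, S.C. Borst and J.S.H. van Leeuwaarden. Slow transitions, slow mixing and starvation in dense random-access networks. arXiv:1403.3325, 2014.

\bibitem{ZBLN} A. Zocca, S.C. Borst, J.S.H. van Leeuwaarden and F.R. Nardi. Delay performance in random-access grid networks. arXiv:1307.1532, 2013.

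\end{thebibliography}

\end{document}
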